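# One Lyapunov Exponent per Layer: The Spectrum of Deep Reservoirs on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reservoir with $N$ units driven by a random sequence can have $N$ distinct Lyapunov exponents. We show that branching collapses this spectrum. On a randomly labeled $k$-ary tree with $k\ge2$, the singular values of a Deep Tree Echo State Network fall into one group per layer, and the ratios inside a group stay bounded in probability at all heights. This holds for almost all weights, with no stability assumption. When the recursive matrices have norm below one, we obtain every exponent from a variational formula. In contrast with sequences, the exponent of a stack can exceed those of all its layers, and it can be positive when they are all negative.

*Keywords:* Reservoir Computing, Deep Tree Echo State Networks, Lyapunov Exponents, Branching Random Walks

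## 1. Introduction

The Deep Tree Echo State Network (DeepTESN) of Gallicchio and Micheli [10] encodes a labeled tree by a stack of untrained recursive layers. Its design rests on the idea that layering diversifies the dynamics. The supporting analysis in [10] uses worst-case contraction bounds and a linearization at zero input, and leaves stability under a driving input open.

The question of this paper is the following: *at how many different rates does a driven tree reservoir forget?* Three lines of work provide the background.

The first is the theory of *Lyapunov spectra on sequences*. Sufficiently rich products of independent random matrices have pairwise distinct exponents [13], and the spectra of large random recurrent networks have recently been studied in [5, 16]. One layer thus already offers many rates. In deep reservoirs the Jacobian is block triangular, so the exponents can be computed layer by layer [11].

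The second is the theory of *branching random walks*. It gives the growth rate of sums of scalar products over a generation [7], and a short tightness argument due to Dekking and Host [6]. Weinberger, Lewis and Li [17] discovered that a reducible system can spread faster than each of its components. Biggins [4] determined this anomalous speed for branching random walks with finitely many types.

The third concerns *matrix products on trees* (see [12, 14] and references therein). These works study the growth of products of nonnegative matrices with independent families. Reservoir Jacobians are signed, each depends on the whole sub-tree below it, and our question involves all singular values.

We prove that a DeepTESN has only one rate per layer, whatever its width (Theorem 1). For generic weights, layering is therefore the only source of multiple forgetting rates on trees. The main step adapts the Dekking–Host argument to the volume of a convex body. We then compute the rates (Theorem 2). The formula has the form found in the scalar case in [4, 17], and our contribution is to establish it for signed, state-dependent matrices and for the entire spectrum. Finally, we show that anomalous spreading does occur in reservoirs, so that stability cannot be checked layer by layer (Theorem 3).

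Section 2 recalls the model. Sections 3, 4 and 5 present the three theorems, and Section 6 concludes. Proofs are collected in Appendices A–C.

## 2. Deep Tree Echo State Networks

We consider $L$ layers of $n$ units and set $N=Ln$. A node $v$ has label $u(v)$ and children $v1,\dots,vk$. With $x^{(0)}(v)=u(v)$, its state is given by

$$x^{(l)}(v)=\tanh\Big(W^{(l)}x^{(l-1)}(v)+\hat W^{(l)}\sum_{i=1}^k x^{(l)}(vi)\Big),\qquad l=1,\dots,L.$$

Let $z$ be the sum of the global states of the children. The global state solves $x=\tanh(Uu+Vx+\hat Wz)$. Here $\hat W$ is block diagonal, $V$ carries $W^{(2)},\dots,W^{(L)}$ below the diagonal, and $U$ is $W^{(1)}$ padded with zero rows. We write $x=g_u(z)$.

If $\hat W$ is invertible, $g_u$ is an analytic diffeomorphism from $\mathbb R^N$ onto $\Omega=(-1,1)^N$. Its inverse and its Jacobian are

$$g_u^{-1}(x)=\hat W^{-1}(\operatorname{artanh}x-Vx-Uu),\qquad J(x)=(\Delta(x)-V)^{-1}\hat W, \tag{1}$$

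where $\Delta(x)=\operatorname{diag}\big(1/(1-x_a^2)\big)$. The matrix $J(x)$ is block lower triangular.

The input is the infinite $k$-ary tree with root $o$ and i.i.d. labels from a compactly supported law $\nu$. There is a compact cube $\mathcal R\subset\Omega$ containing $g_u([-k,k]^N)$ for all $u\in\operatorname{supp}\nu$.

A law $\mu$ on $\mathcal R$ is *invariant* if $g_u(x_1+\dots+x_k)\sim\mu$ for independent $u\sim\nu$ and $x_i\sim\mu$. Invariant laws exist by the Schauder–Tychonoff theorem, and we fix one. By Kolmogorov extension it defines states on the whole tree [2]. Disjoint sub-trees are then independent copies of the whole, and are independent of the labels outside them. Under the sufficient condition $\sigma_T<1$ of [10], $\mu$ is unique, and it is the limit law of the root state of tall perfect trees.

**Definition 1 (Non-degeneracy).** A DeepTESN is *non-degenerate* if:

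1. each $\hat W^{(l)}$ is invertible and has a strongly connected graph;
2. for $l\ge2$, the rows of $W^{(l)}$ are nonzero and pairwise distinct up to sign;
3. for some $u,u'\in\operatorname{supp}\nu$, the entries of $W^{(1)}(u-u')$ are nonzero and pairwise distinct up to sign.

The conditions on rows go back to Albertini and Sontag [1]. The random initialization of [10] is almost surely non-degenerate as soon as there are two different labels.

## 3. The Lyapunov Spectrum on Trees

Let $v$ have depth $|v|=h$ and ancestors $v_0=o,\dots,v_{h-1}$. The derivative of the root state with respect to $x(v)$ is

$$J_v=J(x(v_0))\cdots J(x(v_{h-1})).$$

**Definition 2 (Tree Lyapunov Spectrum).** Fix $1\le q<\infty$. The *sensitivity norm* and the *singular values* at depth $h$ are

$$Z_h(\xi)=\Big(\sum_{|v|=h}\|J_v^{\top}\xi\|^q\Big)^{1/q},\qquad \sigma_i(h)=\min_{\dim E=i}\ \max_{\xi\in E,\ \|\xi\|=1}Z_h(\xi).$$

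The *Lyapunov exponents* are the limits of $h^{-1}\log\sigma_i(h)$ for $i=1,\dots,N$.

Thus $Z_h(\xi)$ measures how the feature $\xi\cdot x(o)$ responds to perturbing all states at depth $h$. For $q=2$ we get the usual singular values of the $N\times Nk^h$ Jacobian. The choice $q=1$ corresponds to the maximum metric over nodes used in [10].

**Theorem 1 (Collapse of the Spectrum).** *Consider a non-degenerate DeepTESN with $k\ge2$ and any invariant law. There are deterministic numbers $y_1(h)\le\dots\le y_L(h)$ such that*

$$\sup_h\ \mathbb E\max_{\xi\ne0}\Big|\log Z_h(\xi)-\max_l\big(y_l(h)+\log\|\xi^{(l)}\|\big)\Big|<\infty. \tag{2}$$

*The random maximum in (2) is almost surely $o(h)$. In particular, for $(l-1)n<i\le ln$, the difference $\log\sigma_i(h)-y_l(h)$ is bounded in $L^1$ and almost surely $o(h)$. Moreover, $y_1(h)/h$ converges.*

Appendix A contains the proof.

**Remark 1.** For a shallow network ($L=1$), all $N$ exponents exist and coincide, at any spectral radius. The condition number of the Jacobian is bounded in probability as $h\to\infty$.

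**Remark 2.** Branching is essential. Take $L=1$, $\|\hat W\|<1$, eigenvalues of distinct moduli and small inputs. For $k=1$ the Jacobians are uniformly close to $\hat W$, and the $n$ exponents are distinct. On binary trees the same network, if non-degenerate, has a single exponent.

**Remark 3.** The input is also essential. At zero input and zero state, the exponents are $q^{-1}\log k+\log|\zeta|$, with $\zeta$ ranging over the eigenvalues of $\hat W$. For $q=1$ the largest is $\log\rho_T$, where $\rho_T$ is the quantity in the necessary condition of [10]. Arbitrarily weak random labels merge these $N$ values into at most $L$.

## 4. The Exponents of the Layers

Let $J_v^{(l)}$ be the $l$-th diagonal block of $J_v$. The *own exponent* of layer $l$ and its *moment function* are

$$\gamma_l=\limsup_{h\to\infty}\frac1{qh}\log\sum_{|v|=h}\|J_v^{(l)}\|^q,\qquad \kappa_l(\theta)=\lim_{h\to\infty}\frac1h\log\mathbb E\sum_{|v|=h}\|J_v^{(l)}\|^\theta .$$

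The own exponent describes layer $l$ when the signal it receives from below is held fixed.

**Theorem 2 (Variational Formula).** *In the setting of Theorem 1, assume $\|\hat W^{(l)}\|<1$ for all $l$. Then the limits $\kappa_l(\theta)$ exist for $\theta\ge0$. Almost surely all Lyapunov exponents exist, and they are $\lambda_1\le\dots\le\lambda_L$, each repeated $n$ times, where*

$$\lambda_l=\min_{q\ge\theta_1\ge\dots\ge\theta_l>0}\ \max_{j\le l}\ \frac{\kappa_j(\theta_j)}{\theta_j}. \tag{3}$$

*Moreover, $\gamma_l=\min_{0<\theta\le q}\kappa_l(\theta)/\theta$ almost surely.*

Appendix B contains the proof. The hypothesis is weaker than $\sigma_T<1$, which forces $\|\hat W^{(l)}\|<1/k$.

**Remark 4.** The bound of $L$ rates is attained, and the order of the layers matters. Let $\hat W^{(l)}$ be $\rho_l<1/k$ times an orthogonal matrix. As the input scaling tends to zero, $\kappa_l(\theta)=\log k+\theta(\log\rho_l+o(1))$. For small inputs, (3) gives $L$ distinct exponents if the $\rho_l$ strictly increase, and exactly one if they strictly decrease.

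## 5. Instability Caused by Stacking

Without the ordering of the $\theta_j$, formula (3) would give $\max_{j\le l}\gamma_j$, the top exponent familiar from sequences. The ordering already matters for two units:

$$x^{(1)}(v)=\tanh\Big(u(v)+w_1\sum_i x^{(1)}(vi)\Big),\qquad x^{(2)}(v)=\tanh\Big(\eta\, x^{(1)}(v)+w_2\sum_i x^{(2)}(vi)\Big). \tag{4}$$

We take positive weights, labels uniform on $[-b,b]$, and an invariant law symmetric under $x\mapsto-x$. Such a law exists by the same fixed point theorem. Put $\underline\lambda_2=\liminf_h h^{-1}\log\sigma_2(h)$.

**Theorem 3 (Anomalous Exponents).** *Each of the following holds almost surely for suitable parameters in (4).*

*(a) For any given $k\ge2$, $q\ge1$ and $K>0$: $\sigma_T<1$ and $\lambda_2>\max(\gamma_1,\gamma_2)+K$.*

*(b) For any given $k\ge2$ and $q=2$: $\gamma_1<0$, $\gamma_2<0$ and $\underline\lambda_2>0$.*

*(c) For all large $k$: the inequalities in (b) hold for every $q\ge1$, with a contractive second layer, $kw_2=1/2$.*

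Appendix C contains the proof. Informally, the first layer amplifies perturbations along branches that are too rare to affect its own exponent. The second layer collects the signals of exponentially many sub-trees, and some of these contain such a branch.

## 6. Conclusions

On random trees, a generic reservoir has at most as many forgetting rates as layers. This gives a precise sense in which depth provides a diversity that width cannot. Depth also couples the layers, whose separate exponents no longer determine the stability of the stack.

Our constants depend on the weights and the labels, and we have not estimated the height at which the collapse becomes visible. For $l\ge2$, convergence of $y_l(h)/h$ is proved only under the hypothesis of Theorem 2. Removing that hypothesis and allowing trees of random shape remain open.

## Appendix A. Proof of Theorem 1

Positive constants $C,c$ may change from line to line and never depend on the height. Let $A=\operatorname{supp}\mu$. By invariance and compactness,

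$$A=\{g_u(x_1+\dots+x_k):u\in\operatorname{supp}\nu,\ x_i\in A\}. \tag{A.1}$$

A superscript $v$ refers to the sub-tree rooted at $v$. Since $\|J^{\pm1}\|\le C$ on $\mathcal R$, we have

$$Z_{m+h}(\xi)^q=\sum_{|v|=m}Z_h^v(J_v^\top\xi)^q,\qquad C^{-1}Z_h\le Z_{h+1}\le CZ_h. \tag{A.2}$$

We first identify the algebra generated by the Jacobians. We then show that $Z_h$ is close to a deterministic norm on which this algebra acts boundedly.

**Lemma 1.** *A real analytic function on $\Omega$ that vanishes on $A$ is zero.*

*Proof.* Let $Y\subseteq\Omega$ be the common zero set of all such functions. It is locally defined by finitely many of them [9], so it is a locally finite union of connected analytic submanifolds [3]. Replacing one argument at a time in (A.1) shows that $g_u(x_1+\dots+x_k)\in Y$ for all $x_i\in Y$ and $u\in\operatorname{supp}\nu$.

*Step 1: reduction to an affine subspace.* Let $M\subseteq Y$ be a connected analytic submanifold of maximal dimension $d$, and let $M'\subseteq Y$ be any connected analytic submanifold. Fix $x_3,\dots,x_k\in Y$. The map $(x,x')\mapsto g_u(x+x'+x_3+\dots+x_k)$ sends $M\times M'$ into $Y$, so its rank $\dim(T_xM+T_{x'}M')$ is at most $d$. Hence $T=T_xM$ is independent of $x$, and every such $M'$ lies in a coset of $T$.

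Call a coset $P$ *full* if $\emptyset\ne P\cap\Omega\subseteq Y$. The coset of $M$ is full by analytic continuation. Suppose $z=x_1+\dots+x_k$ with all $x_i\in Y$ and $x_1$ in a full coset. Analytic continuation gives $g_u(z+T)\subseteq Y$. This image is a connected $d$-dimensional submanifold, closed in $\Omega$, so it equals $P\cap\Omega$ for a full coset $P$.

Let $\mathcal C$ be the finite set of cosets meeting $Y\cap\mathcal R$, and let $\mathcal C_0$ consist of the full ones. We have shown that $\mathcal C_0\neq\emptyset$ and that $g_u$ induces an injection $\mathcal C_0+\mathcal C\to\mathcal C_0$. In a real vector space $|\mathcal C_0+\mathcal C|\ge|\mathcal C_0|+|\mathcal C|-1$. So $\mathcal C$ consists of one full coset $P=p+T$, and (1) gives

$$\operatorname{artanh}x-Vx-Uu\in\hat W(kp+T)\qquad(x\in P\cap\Omega,\ u\in\operatorname{supp}\nu). \tag{A.3}$$

It remains to prove that $T=\mathbb R^N$.

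*Step 2: the form of $T$.* Call a unit $a$ *active* if the linear form $t\mapsto t_a$ is nonzero on $T$. Group active units into classes by proportionality of these forms. There are at least $d$ classes.

Let $\Xi$ be the space of $\xi$ for which $\xi\cdot\operatorname{artanh}x$ is affine on $P\cap\Omega$. By (A.3), $\Xi\supseteq(\hat WT)^\perp$, so $\operatorname{codim}\Xi\le d$.

For $\xi\in\Xi$ and $t\in T$, the rational function $\sum_a\xi_at_a/(1-x_a^2)$ is constant on $P$. The terms of one class depend on a single affine coordinate and vanish at infinity. Their sum is therefore zero or has a polar hyperplane. Polar hyperplanes of different classes are not parallel, so they cannot cancel. Thus $\xi\in\Xi$ exactly when the sum over each class vanishes identically for all $t \in T$.

Each class consequently contributes to $\operatorname{codim}\Xi$ the dimension of the span of its functions $1/(1-x_a^2)$. It follows that there are exactly $d$ classes, and that within a class these functions are proportional. Comparing poles gives $x_a=\pm x_b$ on $P$ within each class.

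By dimension, $T$ is the space of all vectors that vanish on inactive units and obey these sign relations. The conditions defining $\Xi$ now read $\Xi=T^\perp$, whence $\hat WT=T$. Also $\Delta(x)T=T$ on $P\cap\Omega$. Differentiating (A.3) gives $VT\subseteq T$, and subtracting two instances of it gives $U(u-u')\in T$.

*Step 3: non-degeneracy.* Since $U(u-u')\in T$, condition 3 of Definition 1 makes every unit of layer 1 active and alone in its class. So $T$ contains the coordinate space of layer 1. If $T$ contains that of layer $l-1$, it contains the columns of $W^{(l)}$ placed in layer $l$. Condition 2 then gives the same conclusion for layer $l$. Hence $T=\mathbb R^N$. ∎

**Lemma 2.** *The matrices $J(x)$, $x\in A$, generate the algebra of all block lower triangular matrices.*

*Proof.* By Cayley–Hamilton the generated algebra contains $J(x)^{-1}$, hence $\hat W^{-1}(\Delta(x)-\Delta(x'))$. By Lemma 1 the differences $\Delta(x)-\Delta(x')$ span all diagonal matrices. So the algebra contains $\hat W^{-1}$, then $\hat W$, all diagonal matrices, and $V$. It therefore contains the matrix unit $E_{ab}$ whenever $\hat W_{ab}\ne0$ or $V_{ab}\ne0$. Strong connectivity of each layer and $W^{(l)}\ne0$ give all the remaining ones. ∎

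For $i\le j$, a superscript $[i,j]$ denotes objects built from the principal submatrices on layers $i,\dots,j$. Taking these submatrices respects products. We write

$$R_h=\max_{\|\xi\|=1}Z_h(\xi),\qquad \operatorname{dist}(Z,Z')=\max_{\xi\neq0}\Big|\log\frac{Z(\xi)}{Z'(\xi)}\Big|.$$

Let $K_h$ be the symmetric convex body with support function $Z_h$.

**Lemma 3.** *There are deterministic norms $\bar Z_h$ such that $\operatorname{dist}(Z_h,\bar Z_h)$ is bounded in $L^1$ and almost surely $o(h)$. The same holds for every block $[i,j]$.*

*Proof.* Let $K,K'$ be symmetric convex bodies with support functions $Z,Z'$. For a unit vector $\xi$, let $S$ be the $(N-1)$-volume of $K\cap\xi^\perp$. By Brunn's theorem the central section is the largest, so $\operatorname{vol}K\le2Z(\xi)S$. The convex hull of $K\cup K'$ contains a double cone over this section, of volume $2Z'(\xi)S/N$. Therefore

$$\log\operatorname{vol}\operatorname{conv}(K\cup K')\ge\log\operatorname{vol}K+\log^+\max_\xi\frac{Z'(\xi)}{Z(\xi)}-\log N.$$

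By (A.2),

$$J(x(o))\operatorname{conv}(K_h^1\cup K_h^2)\subseteq K_{h+1}\subseteq CK_h,$$

where $K_h^1,K_h^2$ belong to two children of the root and are independent copies of $K_h$. Take expected logarithmic volumes. The terms $\mathbb E\log\operatorname{vol}K_h$ cancel, and by symmetry we obtain $\mathbb E\operatorname{dist}(Z_h^1,Z_h^2)\le C$. By Fubini's theorem, some realization $\bar Z_h$ of $Z_h^2$ satisfies $\mathbb E\operatorname{dist}(Z_h,\bar Z_h)\le C$.

Markov's inequality and Borel–Cantelli give the almost sure claim along perfect squares. It extends to all $h$, because $\operatorname{dist}(Z_h,Z_{h+1})$ is bounded, and hence so is $\operatorname{dist}(\bar Z_h,\bar Z_{h+1})$. The proof for a block is identical. ∎

*Proof of Theorem 1.* Let $|M|_h$ be the operator norm of $M^\top$ with respect to $\bar Z_h$. By (A.2), $Z_h^1(J(x(o))^\top\xi)\le CZ_h(\xi)$. Lemma 3 then gives

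$$\int\log^+|J(x)|_h\,d\mu(x)\le C. \tag{A.4}$$

Choose points of $A$ whose Jacobians form a basis of the span of $J(A)$. Take neighborhoods of them in $A$ so small that any choice of one point from each still gives a basis, in which $J(A)$ has uniformly bounded coordinates. Each neighborhood has positive measure. By (A.4), for every $h$ it contains a point with $|J(x)|_h\le C$. Hence $|J(x)|_h\le C$ for all $x\in A$ and all $h$.

By Lemma 2, $\sup_h|E_{ab}|_h<\infty$ whenever the layer of $b$ is not above that of $a$. This means

$$|\xi_a|\,\bar Z_h(e_b)\le C\bar Z_h(\xi).$$

Let $y_l(h)$ be the maximum of $\log\bar Z_h(e_b)$ over the units $b$ of layers $1,\dots,l$. The last inequality and the triangle inequality give

$$c\,\bar Z_h(\xi)\le\max_l e^{y_l(h)}\|\xi^{(l)}\|\le C\bar Z_h(\xi).$$

With Lemma 3 this proves (2) and its almost sure version. The statements on $\sigma_i(h)$ follow from the min–max definition.

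It remains to prove that $y_1(h)/h$ converges. Choose $C_1$ such that $|\log\sigma_1(h)-y_1(h)|\le C_1$ has probability at least $3/4$ for every $h$. Put $r=\lceil\sqrt m\rceil$. By (A.2),

$$\sigma_1(m+r+h)\ge C^{-r}\sigma_1(m)\min_{|v|=m}\ \max_{v'}\sigma_1^{v'}(h),$$

where $v'$ runs over the $k^r$ descendants $r$ levels below $v$. The min–max is below $e^{y_1(h)-C_1}$ with probability at most $k^m4^{-k^r}$, which tends to zero. So, for large $m$ and all $h$,

$$y_1(m+r+h)\ge y_1(m)+y_1(h)-Cr.$$

Iterating, and using that $y_1$ has bounded increments, we get $\liminf_h y_1(h)/h\ge(y_1(m)-Cr)/(m+r)$. Taking the upper limit in $m$ finishes the proof. ∎

## Appendix B. Proof of Theorem 2

Going up a branch from a state $x_0=x\in A$, the states follow the chain $x_t=g_{u_t}(x_{t-1}+z_t)$. The pairs $(u_t,z_t)$ are i.i.d., with $z_t$ a sum of $k-1$ independent samples of $\mu$. Put

$$B_m(x)=J(x_m)\cdots J(x_1).$$

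Conditionally on the sub-tree of a node $v$ of depth $m$, the matrix $J_v$ is distributed as $B_m(x(v))$.

Write $\|\cdot\|_\infty$ for the supremum over $x\in A$. For now we define

$$\kappa_l(\theta)=\log k+\lim_m\frac1m\log\mathbb E\|B_m^{(l)}\|_\infty^\theta. \tag{B.1}$$

The limit exists by submultiplicativity. It is convex and Lipschitz in $\theta$, with $\kappa_l(0)=\log k$. Agreement with Section 4 is checked after Lemma 6.

### B.1. Upper bound

Let $q\ge\theta_1\ge\dots\ge\theta_l>0$, and let $\lambda$ satisfy $\kappa_j(\theta_j)<\lambda\theta_j$ for $j\le l$. Let $P_j$ be the projection on layer $j$, and set $S_{j,h}=(\sum_{|v|=h}\|P_jJ_v\|^q)^{1/q}$. Splitting the triangular product at the step where it leaves layer $j$ gives

$$S_{j,h}\le\Big(\sum_{|v|=h}\|J_v^{(j)}\|^q\Big)^{1/q}+C\sum_{i<j}\sum_{t=1}^h\Big(\sum_{|v|=t}\|J_v^{(j)}\|^q\,(S^v_{i,h-t})^q\Big)^{1/q}.$$

We claim that $\mathbb ES_{j,h}^{\theta_j}\le C(1+h)^Ce^{\lambda\theta_jh}$. Raise the inequality to the power $\theta_j$ and use subadditivity of $z\mapsto z^{\theta_j/q}$. After conditioning on the sub-tree of $v$, the $(i,t)$ term has expectation at most

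$$k^t\,\mathbb E\|B_t^{(j)}\|_\infty^{\theta_j}\ \mathbb ES_{i,h-t}^{\theta_j}\le Ce^{\lambda\theta_jt}\big(\mathbb ES_{i,h-t}^{\theta_i}\big)^{\theta_j/\theta_i}.$$

Here Jensen's inequality applies because $\theta_j\le\theta_i$. The claim follows by induction on $j$.

Since $R_h^{[1,l]}\le\sum_{j\le l}S_{j,h}$, Markov's inequality and Borel–Cantelli give

$$\limsup_h h^{-1}\log R_h^{[1,l]}\le\lambda_l,$$

with $\lambda_l$ defined by (3). The diagonal term alone gives $\gamma_l\le\kappa_l(\theta)/\theta$ for $0<\theta\le q$. No bound on $\|\hat W^{(l)}\|$ has been used.

### B.2. From branches to trees

Call $(a,s)$ *attainable for $[i,j]$* if, for every $\varepsilon>0$ and all large $m$,

$$\inf_{x\in A,\ \|w\|=1}\mathbb P\big(\|B_m^{[i,j]}(x)w\|\ge e^{(a-\varepsilon)m}\big)\ge k^{-m}e^{(s-\varepsilon)m}.$$

The next lemma also needs no bound on $\|\hat W^{(l)}\|$.

**Lemma 4.** *Let $(a,s)$ be attainable for $[i,i]$ and $(a',s')$ for $[i,j]$. Suppose $0\le t<1$, $s'>0$ and $ts+(1-t)s'>0$. Then almost surely*

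$$\liminf_h h^{-1}\log R_h^{[i,j]}\ge t(a+s/q)+(1-t)(a'+s'/q).$$

*Proof.* Say that $(y,p)$ *holds at height $h$* if $\mathbb P(R_h\ge e^y)\ge e^{-p}$. Suppose this is so for a block for which $(a,s)$ is attainable. Fix a small $\varepsilon$ and then a large $m$.

For $|v|=m$, let $w_v$ be a farthest point of $K_h^v$ from the origin, so that $\|w_v\|=R_h^v$. Using an auxiliary coin at each $v$, choose independent events $G_v\subseteq\{R_h^v\ge e^y\}$ of probability exactly $e^{-p}$. Let $H$ count the nodes for which $G_v$ occurs and $\|J_vw_v\|\ge e^{(a-\varepsilon)m}\|w_v\|$. Then

$$\mathbb EH\ge e^{(s-\varepsilon)m-p},\qquad R_{h+m}\ge cH^{1/q}e^{y+(a-\varepsilon)m}.$$

The second bound follows by summing $Z_{h+m}(\xi)^q\ge\sum_v|\xi\cdot J_vw_v|^q$ over the coordinate vectors $\xi$.

Since $\mathbb EH=\sum_{r=1}^{k^m}\mathbb P(H\ge r)$, some $r\le k^m$ satisfies $r\,\mathbb P(H\ge r)\ge\mathbb EH/(1+m\log k)$. Hence

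$$\big(y+(a-2\varepsilon)m+q^{-1}\log r,\quad p-(s-2\varepsilon)m+\log r\big) \tag{B.2}$$

holds at height $h+m$. If $p$ exceeds a constant $p_0(m)$, then (B.2) holds with $r=1$, because Bonferroni's inequality gives

$$\mathbb P(H\ge1)\ge\mathbb EH-k^{2m}e^{-2p}\ge\tfrac12e^{(s-\varepsilon)m-p}.$$

So one step increases $y-p/q$ by $m(a+s/q-O(\varepsilon))$. The new $p$ is at most $\max\{p_1,\ p-(s-2\varepsilon)m\}$, for a constant $p_1(m)$.

Start from $(0,0)$ at height zero. Make $\lfloor tM\rfloor$ steps in block $[i,i]$ with $(a,s)$. Then, using $R_h^{[i,j]}\ge R_h^{[i,i]}$, make $M-\lfloor tM\rfloor$ steps in block $[i,j]$ with $(a',s')$.

After the first stage, $p\le p_1+tMm(2\varepsilon-s)^+$. For small $\varepsilon$, the hypotheses give $(1-t)(s'-2\varepsilon)>t(2\varepsilon-s)^+$, so at the end $0\le p\le p_1$. Thus at height $Mm$ the asserted rate is reached, up to $O(\varepsilon)+o(1)$, with probability at least $e^{-p_1}$.

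This probability does not depend on $M$. The $L^1$ bound of Lemma 3 therefore transfers the estimate to $\bar Z_{Mm}$, and the almost sure bound transfers it back to $R_{Mm}$. By (A.2) it extends to all heights. ∎

### B.3. Attainable pairs

From now on $\|\hat W^{(l)}\|<1$ for all $l$. By triangularity, every product of $t$ Jacobians has norm at most $C\rho^t$ for some $\rho<1$. So two branch chains with the same driving satisfy

$$\|x_t-x_t'\|\le C\rho^t\|x-x'\|. \tag{B.3}$$

In this subsection we fix a block $[i,j]$ and drop its superscript. The next lemma is a state-dependent version of the use of irreducibility in [8].

**Lemma 5.** *Fix $C_0$. Let $\mathcal F$ be the set of matrix functions $\Phi$ on $A$ with $\|\Phi\|_\infty+\operatorname{Lip}\Phi\le C_0$ whose last diagonal block has $\|\Phi^{(j)}\|_\infty=1$. There are $r_0$ and $c>0$ such that, for all $\Phi\in\mathcal F$, $x\in A$ and unit $w$, some $r\le r_0$ satisfies*

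$$\mathbb P\big(\|\Phi(x_r)B_r(x)w\|\ge c\big)\ge c.$$

*Proof.* The set of triples $(\Phi,x,w)$ is compact by Arzelà–Ascoli, and $\mathbb E\|\Phi(x_r)B_r(x)w\|$ is continuous on it. It therefore suffices to show, for fixed $\Phi$, that the subspaces

$$\mathcal N(x)=\{w:\Phi(x_r)B_r(x)w=0\text{ for all }r\ge0\text{ and all drivings in the support}\}$$

are zero. This field of subspaces has closed graph. It satisfies $J(x')\mathcal N(x)\subseteq\mathcal N(x')$ whenever $x'$ is a possible parent state of $x$.

The set $A_0$ on which $\dim\mathcal N$ is maximal is thus closed and contains all parents of its points. By (A.1), every point of $A$ ends arbitrarily long branches. Restarting these branches in $A_0$ and using (B.3) shows that $A_0=A$. Hence $J(x')\mathcal N(x)=\mathcal N(x')$.

Because $k\ge2$, any two points of $A$ have a common parent, so $\mathcal N$ is constant. By (A.1) it is invariant under all of $J(A)$. If it were nonzero, Lemma 2 would force it to contain layer $j$. Taking $r=0$ would then give $\Phi^{(j)}\equiv0$, a contradiction. ∎

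**Lemma 6.** *Let $\theta>0$, and suppose $\kappa_l(\theta)<\kappa_j(\theta)$ for $i\le l<j$. Then some pair $(a,s)$ attainable for $[i,j]$ satisfies $s+a\theta=\kappa_j(\theta)$, and $s+a\vartheta\le\kappa_j(\vartheta)$ for all $\vartheta\ge0$.*

*Proof.* We first control the dependence on the starting state, in the spirit of Ruelle's perturbation theorem [15]. Put

$$X_t=\|B_t^{(j)}\|_\infty,\qquad M_t=\mathbb EX_t^\theta,\qquad \Lambda=\kappa_j(\theta)-\log k.$$

Submultiplicativity gives $M_t\ge e^{\Lambda t}$. Choose $\varepsilon>0$ with $\rho^\theta<e^{-4\varepsilon}$ and $\kappa_l(\theta)<\kappa_j(\theta)-4\varepsilon$ for $i\le l<j$. Let $B'_t=B_t^{[i,j-1]}$, read as zero if $i=j$.

Expand a triangular product according to the times at which the layer changes. This gives polynomially many terms, each bounded by a constant times a product of at most $L$ independent sup-norms of diagonal blocks. Hence

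$$\mathbb E\|B_t\|_\infty^\theta\le Ce^{(\Lambda+\varepsilon)t},\qquad\mathbb E\|B'_t\|_\infty^\theta\le Ce^{(\Lambda-3\varepsilon)t}.$$

The sequence $Q_m=M_me^{-(\Lambda-\varepsilon)m}$ tends to infinity. Let $m$ be one of its infinitely many record times, so that $M_t\le Q_me^{(\Lambda-\varepsilon)t}$ for $t\le m$.

Let $B_{r,t}$ and $X_{r,t}$ refer to steps $r+1,\dots,t$. Triangularity, and telescoping with (B.3), give respectively

$$\|B_t\|_\infty\le X_t+\|B'_t\|_\infty+C\sum_{r=1}^tX_{r,t}\|B'_{r-1}\|_\infty,$$

$$\operatorname{Lip}B_m\le C\sum_{r=1}^m\|B_{r,m}\|_\infty\,\rho^r\,\|B_{r-1}\|_\infty.$$

The random factors in each summand are independent. Apply the inequality $(\sum_r z_r)^\theta\le C\sum_re^{\varepsilon r}z_r^\theta$, valid for $z_r\ge0$. The first line yields $\mathbb E\|B_t\|_\infty^\theta\le CQ_me^{(\Lambda-\varepsilon)t}$ for $t\le m$. The second then yields $\mathbb E(\operatorname{Lip}B_m)^\theta\le CM_m\sum_re^{-\varepsilon r}$. Altogether,

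$$\mathbb E\big(\|B_m\|_\infty+\operatorname{Lip}B_m\big)^\theta\le CM_m.$$

For large $C_0$, independent of $m$, the event $\{B_m/X_m\in\mathcal F\}$ therefore carries at least half of $M_m=\mathbb EX_m^\theta$. Split the range $|\log X_m|\le Cm$ into unit intervals. We find $a_m$ such that the event $\mathcal E=\{B_m/X_m\in\mathcal F,\ X_m\ge e^{a_mm}\}$ satisfies

$$e^{\theta a_mm}\,\mathbb P(\mathcal E)\ge M_m/(Cm).$$

Define $s_m$ by $\mathbb P(\mathcal E)=k^{-m}e^{s_mm}$. Then $s_m+a_m\theta\ge\kappa_j(\theta)-o(1)$. Markov's inequality gives $s_m+a_m\vartheta\le\kappa_j(\vartheta)+o(1)$ for each $\vartheta\ge0$. The pairs $(a_m,s_m)$ are bounded, and any limit point $(a,s)$ satisfies both required relations.

To see that $(a,s)$ is attainable, fix $x$ and $w$. Some $r\le r_0$ works in Lemma 5 for $\Phi=B_m/X_m$ on a fraction at least $1/(r_0+1)$ of $\mathcal E$. Run $r$ steps, then $m$ steps in that part of $\mathcal E$, then $r_0-r$ arbitrary steps. Uniformly in $x$ and $w$, we get

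$$\mathbb P\big(\|B_{m+r_0}(x)w\|\ge ce^{a_mm}\big)\ge ck^{-m}e^{s_mm}.$$

Take $m$ large along the subsequence and concatenate such stretches by the Markov property. Leftover steps cost a bounded factor. ∎

With $i=j$, Lemma 6 gives $\mathbb E\sum_{|v|=h}\|J_v^{(j)}\|^\theta\ge e^{\kappa_j(\theta)h-o(h)}$. The reverse inequality is immediate from (B.1), so the two definitions of $\kappa_j$ agree.

### B.4. Lower bound

Both $R_h^{[1,l]}$ and $\lambda_l$ are non-decreasing in $l$. With $\lambda_0=-\infty$, it therefore suffices to fix $\lambda_{j-1}<\lambda<\lambda_j$ and show that $R_h^{[1,j]}$ grows at rate at least $\lambda$.

Put $f_l(\theta)=\kappa_l(\theta)-\lambda\theta$. Associate with a pair $(a,s)$ the line $\ell(\theta)=s+(a-\lambda)\theta$. It is enough to find attainable lines $\ell$ for $[i,i]$ and $\ell'$ for $[i,j]$ such that

$$\ell(0)\le0<\ell'(0),\qquad\text{and both are positive at a common point of }(0,q]. \tag{B.4}$$

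Indeed, the mixture $t\ell+(1-t)\ell'$ that vanishes at $0$ is then positive at $q$. Decreasing $t$ slightly makes it positive at both $0$ and $q$. Lemma 4 then gives a rate above $\lambda$ for $R_h^{[i,j]}$, which is at most $R_h^{[1,j]}$.

*Case 1: $f_j>0$ on $[0,q]$.* Take $i=j$. For each $\theta\in(0,q]$, Lemma 6 gives an attainable line $\ell_\theta$ supporting $f_j$ at $\theta$. These lines have bounded slopes, so $\ell_\theta(0)>0$ for small $\theta$.

If $\ell_q(0)>0$, Lemma 4 with $t=0$ concludes. Otherwise there are arbitrarily close $\theta,\theta'$ with $\ell_\theta(0)\le0<\ell_{\theta'}(0)$. Since $\min_{[0,q]} f_j>0$, both lines are positive at $\theta$, which is (B.4).

This argument uses only layer $j$ and applies to every $\lambda<\min_{0<\theta\le q}\kappa_j(\theta)/\theta$. With Section B.1, it also proves the formula for $\gamma_j$.

*Case 2: $f_j(\theta^*)\le0$ for some $\theta^*\in(0,q]$.* Then $j>1$. Consider the intervals $I_l=\{\theta\in[0,q]:f_l(\theta)\le0\}$. As $\lambda>\lambda_{j-1}$, there is a non-increasing selection from $I_1,\dots,I_{j-1}$. The largest such selection is $\theta_l=\min_{l'\le l}\max I_{l'}$.

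Put $\tau=\theta_{j-1}$ and choose $i<j$ with $\tau=\max I_i$. As $\lambda<\lambda_j$, the selection cannot be extended to $I_j$. So $f_j>0$ on $[0,\tau]$, and $\theta^*>\tau$. For $i\le l<j$ we have $\theta_l=\tau$, hence $f_l(\tau)\le0<f_j(\tau)$.

Choose $\tau'\in(\tau,\theta^*)$ close to $\tau$. Then $f_i(\tau')>0$, and $f_j(\tau')>f_l(\tau')$ for $i\le l<j$. Lemma 6 at $\tau'$ gives lines $\ell\le f_i$ for $[i,i]$ and $\ell'\le f_j$ for $[i,j]$, both positive at $\tau'$. From $\ell(\tau)\le0$ we get $\ell(0)\le0$. From $\ell'(\theta^*)\le0$ we get $\ell'(0)>0$. This is (B.4).

We have proved that $h^{-1}\log R_h^{[1,l]}\to\lambda_l$ almost surely. By triangularity, $R_h^{[1,l]}$ is the maximum of $Z_h$ over unit vectors supported on layers $1,\dots,l$. Theorem 1 then gives $y_l(h)/h\to\lambda_l$, and with it the stated spectrum. ∎

## Appendix C. Proof of Theorem 3

The network (4) is non-degenerate. For $0<\theta\le1$, let $C_\theta=\int_{\mathbb R}\operatorname{sech}^{2\theta}$, so that $C_{1/2}=\pi$. Given the states of the children, averaging over the label yields $\mathbb E(J^{(1)})^\theta\le w_1^\theta C_\theta/(2b)$. Also $J^{(2)}\le w_2$. Iterating along branches and using Borel–Cantelli as in Section B.1, we obtain

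$$\gamma_1\le\log w_1+\frac1\theta\log\frac{kC_\theta}{2b},\qquad\gamma_2\le\log w_2+\frac1q\log k. \tag{C.1}$$

For the lower bound, suppose that from every state a branch step puts the first pre-activation in $[-1,1]$ with probability at least $\delta$, where $\delta<1/k$. Since $\operatorname{sech}^2(1)>0.4$, the pair $(a,s)=(\log(0.4w_1),\log(k\delta))$ is attainable for $[1,1]$.

Suppose also that $(a',s')$ is attainable for $[2,2]$, with $s'>0$. The Jacobians are nonnegative, and the entries of their second row are bounded away from zero. So $(a',s')$ satisfies the attainability bound for $[1,2]$ on nonnegative vectors $w$. This is all that the proof of Lemma 4 uses, since the farthest points of $K_h$ can be taken nonnegative. Letting $t$ increase to its critical value in that lemma gives

$$\underline\lambda_2\ge ta+(1-t)a',\qquad t=\frac{s'}{s'-s}. \tag{C.2}$$

If $\eta=1/4$ and $kw_2\le1/2$, then (A.1) gives $|x^{(2)}|\le1/2$ on $A$. In that case we may take $(a',s')=(\log(3w_2/4),\log k)$. We use this pair in (a) and (c).

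*(a)* Take $w_1=1/(2k)$, $\eta=1/4$ and $w_2=b^{-D}$, with $D$ fixed and $b\to\infty$. For large $b$ we have $\sigma_T=k\max(w_1,\eta w_1+w_2)=1/2$, and we can take $\delta=1/b$. Then $t=\log k/\log b$, and (C.2) gives

$$\lambda_2\ge\log w_2+D\log k+\log(3/4)-o(1).$$

With $\theta=1/(D+1)$, (C.1) gives $\max(\gamma_1,\gamma_2)\le\log w_2+\log k$ for large $b$. It remains to choose $D$ large.

*(b)* Take $w_2=k^{-2/3}$, $b=kw_1+1$ and $\delta=1/b$. By symmetry the states have mean zero, so

$$\|x^{(2)}\|_{L^2}\le\eta+w_2\sqrt k\,\|x^{(2)}\|_{L^2}.$$

Thus $\|x^{(2)}\|_{L^2}=O(\eta)$, with a constant depending only on $k$. At each branch step, the sum of the siblings in layer 2 has modulus at most $\sqrt\eta$ with probability $1-O(\eta)$. If this happens at every step, then $|x_m^{(2)}|\le w_2^m+O(\sqrt\eta)$.

Given $\varepsilon>0$, the pair $(\log w_2-\varepsilon,\log k-\varepsilon)$ is therefore attainable for $[2,2]$ when $\eta$ is small, whatever $w_1$ is. As $w_1\to\infty$, we have $t\to0$ and $ta\to\log k-\varepsilon$, so

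$$\underline\lambda_2\ge\tfrac13\log k-2\varepsilon-o(1)>0$$

for small $\varepsilon$. Meanwhile (C.1) with $\theta=1/2$ gives $\gamma_1\le2\log(\pi/2)-\log w_1<0$ and $\gamma_2\le-\frac16\log k$.

*(c)* Take $w_1=k$, $b=3k^{3/2}$, $\eta=1/4$ and $w_2=1/(2k)$. With $\theta=1/2$, (C.1) gives $\gamma_1\le2\log(\pi/6)<0$ and $\gamma_2\le-\log2$.

By Chebyshev's inequality, the sum of the siblings in layer 1 has modulus at most $2\sqrt k$ with probability at least $3/4$. In that case, for $k\ge3$, the interval of labels that put the pre-activation in $[-1,1]$ lies inside $[-b,b]$. So we can take $\delta=1/(4k^{3/2})$. Then $t\to2/3$ as $k\to\infty$, and (C.2) gives $\underline\lambda_2\ge(\frac13-o(1))\log k>0$. ∎
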